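# Which Minima Does Distributed Learning Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the objective that the centralized, consensus and diffusion strategies minimize once they reach a manifold of minimizers. Earlier analyses concluded that decentralization favors flat minima and, for large batches, attributed this to the differences among the agents' data. We establish three results for a training set split at random, with $N$ samples per agent, batch size $B$ and a fixed step size $\mu$. First, as $N$ and $B$ grow, every agent follows the gradient flow of an explicit function of the Hessian $H$, the local gradients and the spectrum of the combination matrix. The error bound is uniform over networks of polynomial size, and on rings, tori and other vertex-transitive graphs it needs no spectral gap. Second, this function has two terms of opposite sign: mini-batch noise flattens the solution, whereas heterogeneity *sharpens* it. With large batches and small steps on large, well-connected networks, consensus and diffusion perform gradient ascent on $\mathrm{Tr}\,H$. They can thereby lose a sparse solution that centralized training retains. Third, the two terms balance at a preferred curvature. On a large ring the objective is, to leading order, proportional to $\mathrm{Tr}(\mu H)^{3/2}/B-3\,\mathrm{Tr}(\mu H)^{1/2}/N$, and the preferred curvature is the one whose relaxation time equals one epoch.

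## I. Introduction and related works

In decentralized learning, agents take stochastic gradient steps on their own data and average their models with those of their neighbors. The resulting models sometimes generalize better than centrally trained ones, and the usual explanation is that disagreement among agents leads to flatter minima [1]–[3]. Cao, Wu, Yuan and Sayed [1] computed the excess risk of the centralized, diffusion and consensus strategies near a minimizer. For large batches, they found that heterogeneity of the local data raises the excess risk of the decentralized strategies. They inferred that these strategies select flatter minima, at some cost in optimization.

That computation concerns a shrinking neighborhood of one minimizer, so it does not determine where the algorithms go. The question of whether decentralization changes the implicit bias of training was also raised in [4]. We answer it for models whose minimizers form a manifold, the standard description of over-parameterized models. Up to fluctuations that vanish on large networks, all agents descend along the manifold the function

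$$\bar R(y)=\sigma^2\,\mathrm{Tr}\Big[\frac{\varphi(\mu H(y))}{B}-\frac{\psi(\mu H(y))}{N}\Big].\tag{1}$$

Here $\sigma^2$ is the noise level of the data, and $\varphi,\psi$ are explicit in terms of the eigenvalues of the combination matrix. Both functions are increasing when the matrix is positive semidefinite. The second term is due to heterogeneity, and its sign is negative.

The sign has a simple explanation. Consensus is gradient descent on the sum of the local risks plus a penalty on disagreement [10]. Where predictions are sensitive to the parameters, each agent can fit its own data while staying close to its neighbors. The penalized objective is therefore lowest at sensitive points, and these are the sharp minima.

**Notation.** We write $|\cdot|$ for the Euclidean and operator norms, $X^+$ for the pseudo-inverse, and $\Pi=\mathbf 1\mathbf 1^{\sf T}/K$. Matrices of size $K\times K$ act blockwise on block vectors $z=(z_k)_{k\le K}$. For such a vector, $|z|$ denotes $(|z_k|)_k\in\mathbb R^K$. Products, powers and inequalities in $\mathbb R^K$ are entrywise.

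### A. Related works

For a single agent, noise-induced motion along a manifold of minimizers was analyzed in [5]–[8]. In the centralized case, the first term of (1) is the log-determinant regularizer of [7]. The closest distributed result is that of Gu et al. [9]. They derive the slow dynamics of Local SGD for a fixed number of workers that share the same data, and they obtain a spectral regularizer under label noise. Their setting has neither a graph nor heterogeneity.

For decentralized methods, Zhu et al. [2] relate the expected update of the network centroid to sharpness-aware minimization. Wang and Johansson [3] compute the variance of each disagreement mode for identical local risks and a frozen Hessian. The same variances enter our function $\varphi$. Bias expansions for strongly convex risks appear in [11], and a feature-learning analysis of a two-layer network appears in [20]. Vogels et al. [12] showed that the whole spectrum of the graph governs convergence in convex problems. In federated learning, sharp minima under heterogeneity were observed empirically in [13], and a backward error analysis in [14] found that local steps promote dispersion of the client gradients. To our knowledge, no earlier work derives the motion of consensus or diffusion along a manifold of minimizers with heterogeneous data.

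### B. Contribution

(1) We derive the implicit objective of the three strategies and prove that every agent tracks its gradient flow over distances of order one (Theorem III.9). The result holds for the actual nonlinear recursions with mini-batch sampling, and for any ratio $B/N$.

(2) The constants do not depend on the size of the network or its spectral gap. The usual expansion around the centroid cannot give this, because distant agents on a large ring may disagree by much more than the local fluctuations. We instead expand around each agent and measure local disagreement along the random walk on the graph. This adapts the Koch–Tataru norm [15], as used for the harmonic map heat flow in [16].

(3) We show that the ranking of the strategies in [1] holds for the flattening caused by mini-batch noise. For heterogeneity, which dominates at large batch sizes, the direction of the effect is reversed (Corollaries IV.1 and IV.2).

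(4) We show how the topology determines the measure of flatness being minimized and the curvature at which the two effects balance (Corollary IV.3).

## II. Problem statement

### A. Empirical risk minimization

Each of $K$ agents holds $N$ samples $\xi_{k,1},\dots,\xi_{k,N}$. All samples are independent with a common law. This models a training set divided at random, as in the experiments of [1]. For $w\in\mathbb R^M$, the local and population risks are

$$J_k(w)=\frac1N\sum_{i=1}^N Q(w;\xi_{k,i}),\qquad J^o(w)=\mathbb E\,Q(w;\xi).\tag{2}$$

Let $g_{k,n}(\cdot)$ be the average of $\nabla Q(\cdot;\xi)$ over $B$ samples drawn with replacement from the data of agent $k$, independently over $k$ and $n$. We allow $B=\infty$ (full batch) or $N=\infty$ (fresh samples, with $J_k=J^o$), but not both. The small parameter of the analysis is

$$\varepsilon=1/B+1/N.\tag{3}$$

### B. Stochastic gradient algorithms

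The combination matrix $A=(a_{k\ell})$ is symmetric and stochastic. Write $A=V\,\mathrm{diag}(\lambda_i)V^{\sf T}$ with $V$ orthogonal, $\lambda_1=1$ and $\lambda_*=\max_{i\ge2}|\lambda_i|<1$. All three strategies have the form

$$w_{k,n+1}=\sum_\ell a_{k\ell}\,w_{\ell,n}-\mu\sum_\ell a'_{k\ell}\,g_{\ell,n}(w_{\ell,n}).\tag{4}$$

Consensus has $A'=I$, and diffusion has $A'=A$. The centralized strategy has $A'=A=\Pi$ and a common initial point. The eigenvalues of $A'$ are denoted by $\beta_i$. Thus $\beta_i=1$ for consensus and $\beta_i=\lambda_i$ otherwise.

### C. Manifolds of minima and flatness metrics

Let $\Gamma\subset\mathbb R^M$ be a smooth embedded manifold of local minimizers of $J^o$, and let $H(y)=\nabla^2J^o(y)$. We write $P(y)$ and $P^\perp(y)$ for the projections on the tangent and normal spaces at $y\in\Gamma$. The nearest-point projection on $\Gamma$ is $\pi$, and $\nabla_\Gamma$ is the gradient along $\Gamma$. As in [1], a minimizer is flatter when $\mathrm{Tr}\,H$ is smaller. For agents started near $y_0\in\Gamma$, the excess population risk is

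$$\mathrm{ER}_n=\frac1K\sum_kJ^o(w_{k,n})-J^o(y_0).$$

## III. Implicit objective of multi-agent learning

### A. Modeling conditions

**Assumption III.1 (Smoothness).** The loss $Q(\cdot;\xi)$ is infinitely differentiable. The supremum over any ball of $|Q|$, and of each derivative of $Q$, has finite moments of all orders.

**Assumption III.2 (Well-specified model).** There is $\sigma>0$ such that, at every $y\in\Gamma$, the kernel of $H(y)$ is the tangent space and

$$\mathbb E\big[\nabla Q(y;\xi)\nabla Q(y;\xi)^{\sf T}\big]=\sigma^2H(y).\tag{5}$$

Equation (5) is the information identity. It holds with $\sigma=1$ for a regular, correctly specified negative log-likelihood. It also holds for least squares with a realizable target and independent label noise of variance $\sigma^2$.

**Assumption III.3 (Stability).** Let $\alpha=1$ for the diffusion and centralized strategies, and let $0<\alpha\le\min_ka_{kk}$ for consensus. We fix a compact set $\mathcal K\subset\Gamma$ on which $\mu|H|<2\alpha$.

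For diffusion, this is the entire range of linearly stable step sizes.

**Assumption III.4 (Network).** There are constants $p_0$ and $\nu\in(0,1/2]$ such that $K\le\varepsilon^{-p_0}$ and at least one of the following holds:

(i) $1-\lambda_*\ge\varepsilon^{1-\nu}$;

(ii) $A$ is vertex-transitive, its diagonal is positive, and its positive entries are at least $\varepsilon^{1/2-2\nu}$.

Vertex-transitive means that any agent can be mapped to any other by a permutation matrix commuting with $A$. The motion along $\Gamma$ takes order $1/\varepsilon$ iterations, so (i) only asks that the graph mix somewhat faster than training proceeds. Condition (ii) includes rings and tori that do not mix at all during training.

We fix a horizon $T>0$. Constants may depend on $Q$, the data law, $\mathcal K,\mu,\alpha,p_0,\nu$ and $T$. They never depend on $K,A,B$ or $N$.

### B. Properties of gradient noise

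Define the random vector fields

$$b_k=\nabla J_k-\nabla J^o,\qquad \zeta_{k,n}=g_{k,n}-\nabla J_k,\qquad \eta_{k,n}=b_k+\zeta_{k,n}.\tag{6}$$

The field $b_k$ is the heterogeneity, which is fixed in time, and $\zeta_{k,n}$ is the mini-batch noise. Fix a ball containing the unit neighborhood of $\mathcal K$. Let $|\cdot|_*$ be a Sobolev (Hilbert) norm on this ball that dominates the $C^2$ norm. Let $\mathbb E'$ denote expectation given the datasets.

An event holds with *overwhelming probability* if it fails with probability at most $C_p\varepsilon^p$ for every $p$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $c>0$ we have $|X|\le\varepsilon^{-c}Y$ with overwhelming probability. By the union bound, this relation survives maxima over polynomially many indices, in particular over all $k$ and all $n\le T/\varepsilon$. By Markov's inequality, $X\prec Y$ holds whenever $(\mathbb E'|X|^p)^{1/p}\prec Y$ for every $p$.

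**Lemma III.5 (Gradient noise terms).** Almost surely, $b_k(y)$ and $\zeta_{k,n}(y)$ are normal to $\Gamma$ at every $y\in\Gamma$. For every $p\ge2$, we have $\mathbb E|b_k|_*^p\le C_p\varepsilon^{p/2}$ and, with overwhelming probability, $\mathbb E'|\zeta_{k,n}|_*^p\le C_p\varepsilon^{p/2}$. Hence $|\eta_{k,n}|_*\prec\sqrt\varepsilon$. Moreover,

$$\sup_{y\in\mathcal K}\big|\mathbb E'[\zeta_{k,n}(y)\zeta_{k,n}(y)^{\sf T}]-\sigma^2H(y)/B\big|\prec\varepsilon^{3/2}.$$

*Proof.* See Appendix A. ∎

### C. Network performance analysis

Since $PH=0$ and $P\eta_{k,n}=0$ on $\Gamma$, the tangential part of a gradient step is of second order. Taylor's formula gives

$$\begin{aligned}-\mu P(y)\,g_{k,n}(y+x)&=\Phi_{k,n}(y,x)+O\big(|x|^3+|\eta_{k,n}|_*|x|^2\big),\\ \Phi_{k,n}(y,x)&=-\mu P(y)\Big\{\tfrac12\nabla^3J^o(y)[xx^{\sf T}]+D\eta_{k,n}(y)\,x\Big\}.\end{aligned}\tag{7}$$

To first order, the normal components are propagated by the symmetric matrix

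$$\mathcal T(y)=A\otimes P^\perp(y)-\mu A'\otimes H(y).\tag{8}$$

Choose $\gamma>0$ so that the nonzero eigenvalues of $\mu H$ lie in $[\gamma,2\alpha-\gamma]$ on $\mathcal K$. Block $(k,\ell)$ of $\mathcal T$ then has norm at most $a_{k\ell}-\gamma a'_{k\ell}$. Therefore

$$|\mathcal T(y)x|\le S|x|\quad(y\in\mathcal K),\qquad S=A-\gamma A'.\tag{9}$$

The matrix $S$ is symmetric and nonnegative, commutes with $A$, and has row sums $1-\gamma$. In particular, $\mathcal T$ has norm at most $1-\gamma$ in both the Euclidean norm and the block maximum norm.

Call a path $\bar y_0,\dots,\bar y_{n_*}$ in $\mathcal K$, with $n_*\le T/\varepsilon$, *admissible* if it is a function of the datasets and $\max_n|\bar y_{n+1}-\bar y_n|\prec\varepsilon$. Along such a path we define the linear reference model

$$\bar x_0=0,\qquad\bar x_{n+1}=\mathcal T(\bar y_n)\bar x_n-\mu A'\eta_n(\bar y_n).\tag{10}$$

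If the path is frozen at $y$ and the noise covariance is replaced by $\sigma^2H/B$, this model has stationary mean and covariance

$$m(y)=-\mu(I-\mathcal T)^{-1}A'b(y),\qquad\Sigma(y)=\frac{\mu^2\sigma^2}B\sum_{r\ge0}\mathcal T^r(A'^2\otimes H)\mathcal T^r.\tag{11}$$

The mean tangential force on agent $k$ and its network average are then

$$h_k(y)=-\mu P\Big\{\tfrac12\nabla^3J^o[m_km_k^{\sf T}+\Sigma_{kk}]+Db_k\,m_k\Big\},\qquad\bar h=\frac1K\sum_kh_k.\tag{12}$$

To evaluate $\bar h$, define for $0\le u<2\alpha$

$$\varphi(u)=\frac1{2K}\sum_{i=1}^K\int_0^u\frac{\beta_i^2s\,ds}{1-(\lambda_i-\beta_is)^2},\qquad\psi(u)=\frac1{2K}\sum_{i=2}^K\frac{\beta_iu}{1-\lambda_i+\beta_iu}.\tag{13}$$

Let $d_i(y)=\sum_kV_{ki}\nabla J_k(y)$ and $W_i(y)=\big((1-\lambda_i)I+\mu\beta_iH(y)\big)^+$. The **implicit objective** and the associated excess risk are

$$R(y)=\frac{\sigma^2}B\mathrm{Tr}\,\varphi(\mu H)-\frac\mu{2K}\sum_{i=1}^K\beta_i\,d_i^{\sf T}W_id_i,\tag{14}$$

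$$\mathcal E(y)=\frac{\sigma^2}B\mathrm{Tr}\big[\mu H\varphi'(\mu H)\big]+\frac{\mu^2}{2K}\sum_{i=1}^K\beta_i^2\,d_i^{\sf T}W_iHW_id_i.\tag{15}$$

**Lemma III.6 (Mean force).** On $\mathcal K$ we have $\bar h=-\mu\nabla_\Gamma R$ and $\mathbb E\bar h=-\mu\nabla_\Gamma\bar R$, with $\bar R$ given by (1). The supremum and the Lipschitz constant of each $h_k$ on $\mathcal K$ have $L^p$ norms at most $C_p\varepsilon$. For fixed $y\in\mathcal K$ and $v\in\mathbb R^K$,

$$\Big\|\sum_kv_k\big(h_k(y)-\mathbb Eh_k(y)\big)\Big\|_{L^p}\le C_p\,\varepsilon\|v\|_2.\tag{16}$$

*Proof.* See Appendix B. ∎

The next lemma shows that, in the reference model, the force accumulated by each agent is close to the accumulated average force.

**Lemma III.7 (Averaging).** For an admissible path, let $F_{k,n}=\Phi_{k,n}(\bar y_n,\bar x_{k,n})$ and

$$U_0=0,\qquad U_{n+1}=AU_n+A'F_n-\mathbf 1\otimes\bar h(\bar y_n).\tag{17}$$

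Uniformly in $k$ and $n\le n_*$,

$$|U_{k,n}|\prec\varepsilon^\nu,\qquad\sum_{j\le n}\Big(\frac1{2K}\sum_\ell\bar x_{\ell,j}^{\sf T}H(\bar y_j)\bar x_{\ell,j}-\mathcal E(\bar y_j)\Big)\prec\sqrt\varepsilon.$$

*Proof.* See Appendix C. ∎

The main step is to pass from the reference model to the true recursion without using a spectral gap.

**Lemma III.8 (Deviation bounds).** For an admissible path with $\bar y_0=y_0$, set

$$\omega=\max_k|w_{k,0}-y_0|+\varepsilon^{\nu/3}+\sum_{n<n_*}|\bar y_{n+1}-\bar y_n-\bar h(\bar y_n)|.$$

For every $\delta>0$ there are $c,C>0$ such that, with probability at least $1-\delta$, the condition $\omega\le c$ implies

$$\max_{k,\;n\le n_*}|w_{k,n}-\bar y_n|\le C\omega,\qquad\max_{n\le n_*}\Big|\sum_{j\le n}\big(\mathrm{ER}_j-\mathcal E(\bar y_j)\big)\Big|\le C\omega.$$

*Proof.* See Appendix D. ∎

**Theorem III.9 (Implicit objective of distributed algorithms).** Let Assumptions III.1–III.4 hold. For every $\delta>0$ there are $c,C>0$, independent of $K,A,B$ and $N$, with the following properties.

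(a) Let $y(t)$ solve $\dot y=-\mu\nabla_\Gamma R(y)$ with $y(0)=y_0\in\mathcal K$. Let $n_*$ be the largest integer $n\le T/\varepsilon$ with $y([0,n])\subset\mathcal K$, and let $\omega=\max_k|w_{k,0}-y_0|+\varepsilon^{\nu/3}$. If $\omega\le c$, then with probability at least $1-\delta$,

$$\max_{k,\;n\le n_*}|w_{k,n}-y(n)|\le C\omega,\qquad\max_{n\le n_*}\Big|\sum_{j\le n}\big(\mathrm{ER}_j-\mathcal E(y(j))\big)\Big|\le C\omega.\tag{18}$$

(b) The same holds with the deterministic objective $\bar R$ in place of $R$, and $\omega+K^{-1/2}$ in place of $\omega$.

*Proof.* By Lemma III.6, the path $\bar y_n=y(n)$ is admissible in both cases. In case (a), each term of the sum defining $\omega$ in Lemma III.8 is $O_\prec(\varepsilon^2)$, so the sum is $O_\prec(\varepsilon)$. In case (b) the path is deterministic, and the sum is at most $C\varepsilon+\sum_n|\bar h(\bar y_n)-\mathbb E\bar h(\bar y_n)|$. By (16) with $v=\mathbf 1/K$, its expectation is at most $C(\varepsilon+K^{-1/2})$. Apply Markov's inequality and Lemma III.8, each with $\delta/2$. ∎

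The theorem also covers training from scratch. Suppose the agents share an initial point from which gradient descent on $J^o$ converges to $y_0$. Lemma III.5, applied on a larger ball, shows that they follow this trajectory for any fixed number of steps as $\varepsilon\to0$. Lemma III.8 places no independence condition on the initial points, so the theorem applies from that time on.

## IV. Trade-off between flatness and optimization

For a fixed graph and small $\mu$, the noise term of (15) is $\mu\sigma^2\mathrm{Tr}H/(4KB)$ to leading order. The modes $i\ge2$ of the second term contribute $\frac{\mu^2}{2K}\sum_{i\ge2}\beta_i^2\,d_i^{\sf T}Hd_i/(1-\lambda_i)^2$. These are the steady-state expressions of [1]. The mode $i=1$ is the estimation error of the pooled data.

Both terms of (15) increase the excess risk, but their counterparts in (1) have opposite signs. A larger excess risk therefore does not indicate a preference for flatter minima.

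In this section $K\ge8$ and $A$ is *lazy*, meaning $a_{kk}\ge1/2$, so that all $\lambda_i\ge0$. We take $\alpha=1/2$ for consensus. Write

$$G=\frac\varphi B-\frac\psi N,\qquad\kappa=\sum_{i\ge2}\frac{\beta_i}{1-\lambda_i},$$

so that $\bar R=\sigma^2\,\mathrm{Tr}\,G(\mu H)$. For consensus, $\kappa$ is Kemeny's constant of the random walk with transition matrix $A$.

**Corollary IV.1 (Opposite forces and critical batch size).**

(a) For $0<u<1$, we have $\frac1{2K(2-u)}=\varphi'_{\rm cen}(u)\le\varphi'_{\rm dif}(u)\le\varphi'_{\rm con}(u)$ and $\varphi'_{\rm dif}(u)\ge u/8$.

(b) We have $\psi_{\rm cen}=0$, while $\psi_{\rm dif}$ and $\psi_{\rm con}$ are strictly increasing and strictly concave.

(c) For consensus and diffusion, $G$ is strictly convex. There is a unique $u^\star\in[0,2\alpha]$ such that $G$ decreases on $(0,u^\star)$ and increases on $(u^\star,2\alpha)$. Moreover, $u^\star>0$ if and only if $B>N/(2\kappa)$.

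*Proof.* See Appendix E. ∎

By part (a), the flattening force of centralized training decays like $1/K$, whereas that of the decentralized strategies does not decay with $K$. With fresh samples this is the only force, and decentralization strengthens it. By part (c), a finite dataset changes the picture. Above a critical batch size, the objective rewards increasing every Hessian eigenvalue that lies below $u^\star/\mu$. When the batch is a fixed fraction of the local data and the step is small, this effect dominates.

**Corollary IV.2 (Large batches select sharp minima).** Let $Y(s)$, $0\le s\le s_0$, solve the gradient *ascent* equation $\dot Y=\nabla_\Gamma\mathrm{Tr}\,H(Y)$ with $Y(0)=y_0$. Fix $\delta,b_0,c_0>0$. For every sufficiently small $\mu$ there is $K_0$ with the following property. Suppose that $K_0\le K\le N$, $B\ge b_0N$ and $1-\lambda_*\ge c_0$, and that all agents start at $y_0$. Then consensus and diffusion each satisfy, with probability at least $1-\delta$,

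$$\max_k\Big|w_{k,n}-Y\Big(\frac{\mu^2\sigma^2\kappa}{2KN}\,n\Big)\Big|\le\delta\qquad\text{for all }n\le\frac{2KN}{\mu^2\sigma^2\kappa}\,s_0 .$$

Over the same iterations, and with the same data, batch size and step size, the centralized iterate stays within $\delta$ of $y_0$ with probability at least $1-\delta$.

*Proof.* See Appendix E. ∎

The flow $Y$ is the time reversal of the sharpness-reducing flow of single-agent SGD with label noise [8]. Since $\kappa_{\rm con}=\kappa_{\rm dif}+K-1$, consensus sharpens faster than diffusion. In this regime, therefore, the order of the three strategies by flatness is the reverse of the one inferred in [1].

**Corollary IV.3 (Effect of topology).** The following hold for both consensus and diffusion.

(a) *Expanders.* If $1-\lambda_*\ge c_0$, then for $u\le1/2$,

$$\varphi'(u)=c_2u+O(u^2+1/K),\qquad\psi'(u)=c_1+O(u).\tag{19}$$

Here $c_1=\kappa/(2K)$ and $c_2=\frac1{2K}\sum_{i\ge2}\beta_i^2/(1-\lambda_i^2)$ both lie in $[1/16,\,1/(2c_0)]$. The implied constants depend only on $c_0$.

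(b) *Rings.* Let each agent give weight $a\le1/4$ to each of its two neighbors. As $K\to\infty$, the functions $\varphi'$ and $\psi'$ converge locally uniformly on $(0,1)$. Their limits satisfy

$$\varphi'(u)\sim\frac{u^{1/2}}{8\sqrt a},\qquad\psi'(u)\sim\frac{u^{-1/2}}{8\sqrt a}\qquad(u\to0).$$

*Proof.* See Appendix E. ∎

The table lists the resulting leading terms for small $\mu H$. The last column solves $G'(u)=0$, with $K\to\infty$ first and then $B/N\to0$.

| Network | $\mathrm{Tr}\,\varphi(\mu H)$ | $\mathrm{Tr}\,\psi(\mu H)$ | $u^\star$ |
|---|---|---|---|
| Centralized | $\mu\,\mathrm{Tr}H/(4K)$ | $0$ | $0$ |
| Large expander | $c_2\mu^2\,\mathrm{Tr}H^2/2$ | $c_1\mu\,\mathrm{Tr}H$ | $(c_1/c_2)\,B/N$ |
| Large ring | $\mu^{3/2}\,\mathrm{Tr}H^{3/2}/(12\sqrt a)$ | $\mu^{1/2}\,\mathrm{Tr}H^{1/2}/(4\sqrt a)$ | $B/N$ |

A direction of curvature $u/\mu$ relaxes in about $1/u$ iterations, and an epoch lasts $N/B$ iterations. The ring objective thus favors flattening the directions that relax within one epoch and sharpening the others.

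## V. Illustrative examples

### A. Product parameterization

Let $w=(p,q)\in\mathbb R^{2d}$ and $Q(w;\xi)=\frac12\sum_j(p_jq_j-\xi_j)^2$, where $\xi\sim\mathcal N(\theta^o,\sigma^2I)$ and all $\theta_j^o\ne0$. Then $\Gamma=\{p_jq_j=\theta_j^o\text{ for all }j\}$. The nonzero Hessian eigenvalues are $\chi_j=p_j^2+q_j^2\ge2|\theta_j^o|$. Since $|\nabla_\Gamma\chi_j|^2=4(\chi_j^2-4|\theta_j^o|^2)/\chi_j$, the flow of $\bar R$ is

$$\dot\chi_j=-4\mu^2\sigma^2\,G'(\mu\chi_j)\,\frac{\chi_j^2-4|\theta_j^o|^2}{\chi_j}.$$

Take $A$ as in Section IV, suppose $u^\star<2\alpha$, and start from a stable point with $p_j^2\ne q_j^2$. Then $\chi_j\to\max\{2|\theta_j^o|,\,u^\star/\mu\}$. The centralized flow with $B<\infty$ converges to the flattest minimum. The decentralized flows converge to a strictly sharper one whenever $u^\star>2\mu\min_j|\theta_j^o|$.

Sharpening does not require many agents. For full-batch consensus with any $K\ge2$, the objective (14) equals a constant minus

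$$\frac1{2K}\sum_j\sum_{i\ge2}\frac{\mu\chi_j\,\hat b_{ij}^2}{1-\lambda_i+\mu\chi_j},$$

where the $\hat b_{ij}$ are independent $\mathcal N(0,\sigma^2/N)$ variables. Almost surely, $R$ is strictly decreasing in every $\chi_j$.

### B. Loss of a sparse solution

Let $X\in\{\pm1\}^{m\times d}$ have rank $m<d$. A training input $x$ is a uniformly chosen row of $X$, and its label is $x^{\sf T}\theta^o$ plus Gaussian noise. We use the squared loss and the predictor $\theta(w)=(p^2-q^2)/2$, with entrywise operations. Assumptions III.1 and III.2 hold on $\Gamma=\{p,q>0:X\theta(w)=X\theta^o\}$, and $\mathrm{Tr}\,H=|w|^2$.

For $c>0$, let $\theta_c$ minimize $\sum_j\big[\theta_j\,\mathrm{arcsinh}(\theta_j/c)-(\theta_j^2+c^2)^{1/2}\big]$ subject to $X\theta=X\theta^o$. Woodworth et al. [17] showed that $\theta_c\to X^+X\theta^o$ as $c\to\infty$. As $c\to0$, it tends to the solution of minimum $\ell_1$ norm, when that solution is unique.

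By optimality, $z=\frac12\mathrm{arcsinh}(\theta_c/c)$ lies in the range of $X^{\sf T}$. The point $w=\sqrt c\,(e^z,e^{-z})$ belongs to $\Gamma$ and satisfies $\theta(w)=\theta_c$. Setting $c=c(0)e^{4s}$ gives $dw/ds=2w+(p\dot z,-q\dot z)$. The last vector is normal to $\Gamma$, while $dw/ds$ is tangent. Hence $dw/ds=\nabla_\Gamma|w|^2$, and this curve is the flow $Y$ of Corollary IV.2.

Suppose now that $\theta^o$ is the unique solution of minimum $\ell_1$ norm, and take $c(0)$ small and $s_0$ large. All strategies then start arbitrarily close to $\theta^o$. Under the conditions of Corollary IV.2, the centralized predictor stays there, while every consensus or diffusion agent ends arbitrarily close to $X^+X\theta^o$.

On a new input drawn uniformly from $\{\pm1\}^d$, the excess squared error is $|\theta-\theta^o|^2$. It therefore rises from nearly zero to nearly $|(I-X^+X)\theta^o|^2$. By symmetry, the mean of the latter over all sign matrices $X$ is at least $(1-m/d)|\theta^o|^2$.

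## VI. Conclusion

We derived the objective that three distributed strategies descend along a manifold of minimizers, uniformly in the size of the network. Decentralization amplifies the flattening caused by mini-batch noise. It also turns the differences among local datasets into a sharpening force, even when the data are divided at random. The ratio $B/N$ and the spectrum of the graph decide which effect prevails.

The analysis keeps the model dimension and the step size fixed, stays below the stability threshold, and covers $O(1/\varepsilon)$ iterations. It does not describe jumps between separate basins or networks that interpolate their training data. It therefore does not contradict the experiments in [1], but it shows that flatter solutions cannot be deduced from the excess risk caused by heterogeneity. We have not optimized the exponent $\nu/3$.

## Appendix A. Proof for Lemma III.5: Gradient noise terms

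For martingale differences $D_j$ in a Hilbert space and $p\ge2$, Burkholder's inequality [18] and Minkowski's inequality give

$$\Big\|\sum_jD_j\Big\|_{L^p}\le(p-1)\Big(\sum_j\|D_j\|_{L^p}^2\Big)^{1/2}.\tag{20}$$

By (5), $\mathbb E|P(y)\nabla Q(y;\xi)|^2=0$ for each $y\in\Gamma$. By continuity and separability, almost surely $\nabla Q(y;\xi)$ is normal at all $y\in\Gamma$. This proves the first claim.

The field $b_k$ is an average of $N\ge1/\varepsilon$ independent centered fields, so (20) gives its moment bound. Given the data, $\zeta_{k,n}$ is an average of $B\ge1/\varepsilon$ independent centered fields. Hence

$$\mathbb E'|\zeta_{k,n}|_*^p\le C_p\,\varepsilon^{p/2}\,\frac1N\sum_i|\nabla Q(\cdot;\xi_{k,i})|_*^p.$$

By (20), the last average is within $O_\prec(\sqrt\varepsilon)$ of its mean.

Finally, on $\Gamma$ we have $\mathbb E'[\zeta_{k,n}\zeta_{k,n}^{\sf T}]=B^{-1}\big(N^{-1}\sum_i\nabla Q\nabla Q^{\sf T}-b_kb_k^{\sf T}\big)$. Apply (20) to the matrix field $\nabla Q\nabla Q^{\sf T}$ in the Sobolev norm, and use (5). ∎

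## Appendix B. Proof for Lemma III.6: The mean force

*Heterogeneity term.* Let $\partial$ denote the derivative along a tangent vector $t$. On $\Gamma$ we have $b_k=\nabla J_k$, and $Db_k$ is symmetric. Thus

$$t^{\sf T}h_k=-\mu\Big\{\tfrac12m_k^{\sf T}(\partial H)m_k+(\partial b_k)^{\sf T}m_k+\tfrac12\mathrm{Tr}(\Sigma_{kk}\,\partial H)\Big\}.$$

Put $M_i=(1-\lambda_i)I+\mu\beta_iH$ and $z_i=W_id_i$. Since $d_i$ is normal, (8) and (11) give $M_iz_i=d_i$ and $\sum_kV_{ki}m_k=-\mu\beta_iz_i$. Differentiate the identity $d_i^{\sf T}z_i=2d_i^{\sf T}z_i-z_i^{\sf T}M_iz_i$. The terms containing $\partial z_i$ on the right cancel, so

$$\partial(d_i^{\sf T}W_id_i)=2(\partial d_i)^{\sf T}z_i-\mu\beta_i\,z_i^{\sf T}(\partial H)z_i.$$

By the orthogonality of $V$,

$$\sum_k\Big\{\tfrac12m_k^{\sf T}(\partial H)m_k+(\partial b_k)^{\sf T}m_k\Big\}=-\frac\mu2\sum_i\beta_i\,\partial(d_i^{\sf T}W_id_i).$$

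*Noise term.* Summing the geometric series in (11) mode by mode gives

$$\frac1K\sum_k\Sigma_{kk}=\frac{2\mu\sigma^2}B\,\varphi'(\mu H)P^\perp.$$

Differentiating $HP=0$ gives $P(\partial H)P=0$. Therefore $\mu\,\mathrm{Tr}(\varphi'(\mu H)P^\perp\partial H)=\partial\,\mathrm{Tr}\,\varphi(\mu H)$, and $\bar h=-\mu\nabla_\Gamma R$ follows. The same formulas give

$$\frac1{2K}\sum_k\mathrm{Tr}\big[H(m_km_k^{\sf T}+\Sigma_{kk})\big]=\mathcal E.\tag{21}$$

*Bounds.* The matrix $\Sigma$ is deterministic, with norm and Lipschitz constant at most $C/B$. By (9), $|m(y)|\le\hat m:=C(I-S)^{-1}A'|b|_*$. We also have $|(\mathcal T(y)-\mathcal T(y'))x|\le C|y-y'|\,A|x|$. The resolvent identity then gives

$$|m(y)-m(y')|\le C|y-y'|\,(I-S)^{-1}\big(A\hat m+A'|b|_*\big).$$

Both bounds are nonnegative combinations of the $|b_\ell|_*$, with deterministic weights of bounded sum. Lemma III.5 and Minkowski's inequality give the stated $L^p$ bounds on $h_k$.

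*Expectation.* By (5), $\mathbb E\,d_id_i^{\sf T}=\sigma^2H/N$. Hence $\mathbb ER=\bar R-\sigma^2\,\mathrm{rank}(H)/(2KN)$. The rank is constant, and the bounds above allow differentiation under the expectation.

*Fluctuations.* The vectors $Z_\ell=(b_\ell(y),Db_\ell(y))$ are independent and centered, with $L^p$ norms at most $C_p\sqrt\varepsilon$. The map $Z\mapsto(m_k,Db_k)_k$ is linear with bounded operator norm. Each coordinate of $\sum_kv_kh_k(y)$ is therefore a constant plus $Z^{\sf T}\mathcal MZ$, where $\mathcal M$ is symmetric and $\|\mathcal M\|_F\le C\|v\|_2$. After centering, this form is the sum over $\ell$ of the martingale differences

$$Z_\ell^{\sf T}\mathcal M_{\ell\ell}Z_\ell-\mathbb E\,Z_\ell^{\sf T}\mathcal M_{\ell\ell}Z_\ell+2Z_\ell^{\sf T}\sum_{j<\ell}\mathcal M_{\ell j}Z_j.$$

By (20), the $\ell$-th difference has $L^p$ norm at most $C_p\varepsilon(\sum_j\|\mathcal M_{\ell j}\|_F^2)^{1/2}$. A second application of (20) gives (16). ∎

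## Appendix C. Proof for Lemma III.7: Averaging

### A. Spreading of the random walk

Let $\tau_j$ be the largest norm of a row of $A^j-\Pi$, measured in $\ell_1$ in case (i) of Assumption III.4 and in $\ell_2$ in case (ii). We claim that

$$\varepsilon\sum_{j\le T/\varepsilon+1}\tau_j\prec\varepsilon^\nu.\tag{22}$$

In case (i), $\tau_j\le\min\{2,\sqrt K\lambda_*^j\}$. Hence $\sum_j\tau_j\le C\log(2K)/(1-\lambda_*)$, which gives (22).

In case (ii) we use a standard return probability estimate (compare [19]), whose proof we include. Let $a_0$ be the smallest positive entry of $A$. Fix $k$, let $v$ be row $k$ of $A^j-\Pi$, and let $s_j=\|v\|_2^2$. Then $\sum_\ell v_\ell=0$ and $\|v\|_1\le2$, so $\|v\|_\infty\ge s_j/2$.

Assume $v\ne0$ and, after a change of sign, that $\max_\ell v_\ell=\|v\|_\infty$. Follow a simple path from a maximizer to a vertex where $v\le0$. Since $\|v\|_1\le2$, the value drops below $\|v\|_\infty/2$ within $4/\|v\|_\infty$ steps. On every edge we have $(A^2)_{\ell\ell'}\ge a_{\ell\ell}a_{\ell\ell'}\ge a_0^2$. The Cauchy–Schwarz inequality along the path gives

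$$s_j-s_{j+1}=\sum_{\ell<\ell'}(A^2)_{\ell\ell'}(v_\ell-v_{\ell'})^2\ge\frac{a_0^2\|v\|_\infty^3}{16}\ge\frac{a_0^2s_j^3}{128}.$$

Thus $s_{j+1}^{-2}\ge s_j^{-2}+a_0^2/64$, and $\tau_j\le3a_0^{-1/2}j^{-1/4}$ for $j\ge1$. The left side of (22) is at most $Ca_0^{-1/2}\varepsilon^{1/4}\le C\varepsilon^\nu$.

### B. Averaging over time

By (9) and Lemma III.5, $\bar x_{k,n}\prec\sqrt\varepsilon$ and $F_{k,n}\prec\varepsilon$. Let $n_0=\lceil\log^2\varepsilon\rceil$. The times $n<n_0$ contribute $O_\prec(\varepsilon)$ to both quantities in the lemma. For $n\ge n_0$, define

$$x_n^\circ=-\mu\sum_{r<n_0}\mathcal T(\bar y_n)^rA'\eta_{n-1-r}(\bar y_n),\qquad F^\circ_{k,n}=\Phi_{k,n}(\bar y_n,x^\circ_{k,n}).$$

Unroll (10) for $n_0$ steps. The path moves by $O_\prec(\varepsilon)$ during these steps, and $(1-\gamma)^{n_0}$ is smaller than any power of $\varepsilon$. Hence $\bar x_{k,n}-x^\circ_{k,n}\prec\varepsilon^{3/2}$ and $F_{k,n}-F^\circ_{k,n}\prec\varepsilon^2$.

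Condition on the datasets, which fixes the path. The mean of $x^\circ_{k,n}$ is $m_k(\bar y_n)+O_\prec(\varepsilon^{3/2})$. By Lemma III.5 and $|\mathcal T|\le1-\gamma$, its covariance is $\Sigma_{kk}(\bar y_n)+O_\prec(\varepsilon^{3/2})$. The field $\zeta_{k,n}$ is centered and independent of $x_n^\circ$. Therefore

$$\mathbb E'F^\circ_{k,n}=h_k(\bar y_n)+O_\prec(\varepsilon^{3/2}).$$

The vector $F_j^\circ$ depends only on the batches at times $j-n_0,\dots,j$, and its blocks have conditional $L^p$ norms $O_\prec(\varepsilon)$. Split the times into residue classes modulo $n_0+1$ and apply (20) to each class. This gives

$$\sum_{n_0\le j\le n}\big(A^{n-j}A'(F_j^\circ-\mathbb E'F_j^\circ)\big)_k\prec\sqrt\varepsilon.$$

Unrolling (17), we conclude that

$$U_{k,n+1}=\sum_{j\le n}\big((A^{n-j}A'-\Pi)\,h(\bar y_j)\big)_k+O_\prec(\sqrt\varepsilon).\tag{23}$$

The same argument applies with the quadratic form $\frac12x^{\sf T}Hx$ in place of $\Phi$ and with uniform weights over the agents. Together with (21), it proves the second claim of the lemma.

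### C. Averaging over the network

Let $v$ be a row of $A^j-\Pi$. We show that

$$\sup_{y\in\mathcal K}\Big|\sum_\ell v_\ell h_\ell(y)\Big|\prec\varepsilon\tau_j+\varepsilon^2.\tag{24}$$

In case (i), this follows from $\sup_y|h_\ell|\prec\varepsilon$. In case (ii), $\mathbb Eh_\ell(y)$ does not depend on $\ell$, by transitivity and because the datasets are independent and identically distributed. Since $\sum_\ell v_\ell=0$, inequality (16) gives the bound $O_\prec(\varepsilon\tau_j)$ at each fixed $y$. Take a union bound over an $\varepsilon$-net of $\mathcal K$. The Lipschitz bound of Lemma III.6 and $\|v\|_1\le2$ extend the estimate to all $y$, with error $O_\prec(\varepsilon^2)$.

The matrix $A^{n-j}A'$ equals $A^{n-j}$ or $A^{n-j+1}$. Hence (22)–(24) give $U_{k,n}\prec\varepsilon^\nu$. ∎

## Appendix D. Proof for Lemma III.8: Deviation bounds

### A. Norms along the random walk

Let $\Lambda\ge1$ be a constant to be chosen. Set $\rho=1-\Lambda\varepsilon$ and $L=e^{2\Lambda T}$. Since $\omega\le c$ forces $\varepsilon$ to be small, we may assume $\rho\ge1/2$. Then $\rho^{-n}\le L$ for $n\le n_*$. Until $\Lambda$ is chosen, constants $C$ do not depend on it.

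For a sequence $v=(v_j)$ of nonnegative vectors in $\mathbb R^K$, define

$$[v]_n=\max_{i\le n}\,\max_k\sum_{j\le i}\big((\rho A)^{i-j}v_j\big)_k,\qquad\|v\|_n=[v^2]_n^{1/2}.$$

For sequences of block vectors, these are applied to $|v_j|$. They are maxima of weighted $\ell_1$ and $\ell_2$ norms, so they are monotone and satisfy the triangle inequality. Moreover,

$$[vv']_n\le\|v\|_n\|v'\|_n,\qquad v_{k,j}\le\|v\|_n\quad(j\le n).$$

Suppose $S'$ is nonnegative, commutes with $A$ and has row sums $s$. Then $[S'v]_n\le s[v]_n$. Since $(S'v)^2\le s\,S'v^2$, we also have $\|S'v\|_n\le s\|v\|_n$.

Local disagreement is measured by the subadditive quantity

$$\mathrm{sd}(z)_k=\Big(\sum_\ell a_{k\ell}\,|z_\ell-(Az)_k|^2\Big)^{1/2},\qquad\mathrm{sd}(z)^2=A|z|^2-|Az|^2.$$

**Lemma D.1 (Linear estimates).**

(a) If $q$ and $f$ are nonnegative and $q_{j+1}\le Sq_j+f_j$ for $j\le n$, then $\gamma\|q\|_{n+1}\le\max_kq_{k,0}+\|f\|_n$.

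(b) Suppose $z_{j+1}=\rho Az_j+f_j$ for $j\le n$, and let $Z=\max_{k,\,j\le n+1}|z_{k,j}|$. Then

$$Z\le\max_k|z_{k,0}|+[f]_n,\qquad\|\mathrm{sd}(z)\|_{n+1}^2\le5Z^2+8Z[f]_n.$$

*Proof.* (a) Separate the term $j=0$ and shift time by one step. This gives $\|q\|_{n+1}\le\max_kq_{k,0}+(1-\gamma)\|q\|_n+\|f\|_n$. Now use $\|q\|_n\le\|q\|_{n+1}$.

(b) The first bound follows by unrolling the recursion. For the second, the inequality $|a+f|^2\le|a|^2+2|a+f||f|$ gives

$$|z_{j+1}|^2\le\rho^2|Az_j|^2+2Z|f_j|\le\rho A|z_j|^2-\rho^2\,\mathrm{sd}(z_j)^2+2Z|f_j|.$$

Iterate this inequality and use $|z_{j+1}|^2\ge0$ to obtain $\rho^2\|\mathrm{sd}(z)\|_n^2\le Z^2+2Z[f]_n$. The term $j=n+1$ adds at most $Z^2$ to the squared norm. ∎

Part (b) takes the place of the spectral gap.

### B. Averaging near the manifold

**Lemma D.2 (One combination step).** There is $r_0>0$ with the following property. Let the points $y_\ell\in\Gamma$ lie within $r_0$ of a common point of $\mathcal K$, let $|v_\ell|\le r_0$, and let $a_\ell$ be probability weights. Set

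$$\hat y=\sum a_\ell y_\ell,\quad s^2=\sum a_\ell|y_\ell-\hat y|^2,\quad\bar v^2=\sum a_\ell|v_\ell|^2,\quad w=\sum a_\ell(y_\ell+v_\ell).$$

Then

$$w-\pi(w)=\sum a_\ell P^\perp(y_\ell)v_\ell+O(s^2+\bar v^2),\tag{25}$$

$$\pi(w)=\hat y+\sum a_\ell P(y_\ell)v_\ell+O\Big(s^2+s\bar v+\bar v\sum a_\ell|P(y_\ell)v_\ell|\Big).\tag{26}$$

*Proof.* For small $r_0$, all points considered lie in a ball on which $\pi$ is smooth with uniformly bounded derivatives. The map $f=\mathrm{id}-\pi$ vanishes on $\Gamma$ and has derivative $P^\perp$ there. Expanding around $w$ gives $\sum a_\ell f(y_\ell+v_\ell)=f(w)+O(s^2+\bar v^2)$. Expanding each term around $y_\ell$ then gives (25).

Let $y'=\pi(\hat y)$. By (25) with all $v_\ell=0$, we have $y'=\hat y+O(s^2)$, so $\sum a_\ell|y_\ell-y'|^2\le Cs^2$. Split $\sum a_\ell v_\ell=t+t^\perp$ into its tangent and normal parts at $y'$. By the Cauchy–Schwarz inequality, $t=\sum a_\ell P(y_\ell)v_\ell+O(s\bar v)$. Since $\pi(y'+t^\perp)=y'$ and $D\pi(y')t=t$,

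$$\pi(w)=\pi(y'+t^\perp+t)+O(s^2)=y'+t+O(\bar v|t|+s^2).$$

This proves (26). ∎

### C. The good event

Write $\tilde v_j=\rho^jv_j$ for any sequence $v$, and let $e_{k,j}=|\eta_{k,j}|_*+|\bar x_{k,j}|$. We know that $e_{k,j}\prec\sqrt\varepsilon$ and that the forcing term in (17) is $O_\prec(\varepsilon)$. By Lemmas III.7 and D.1(b), $\|\mathrm{sd}(\tilde U)\|_{n_*}\prec\varepsilon^{\nu/2}$. Thus, with overwhelming probability,

$$\max_{k,j}e_{k,j}+\max_{k,j}|U_{k,j}|+\|\mathrm{sd}(\tilde U)\|_{n_*}\le\varepsilon^{\nu/3}\le\omega.\tag{27}$$

We also need a bound on $\|e\|_{n_*}$ that loses no power of $\varepsilon$. Lemma D.1(a), applied to (10), gives

$$\|e\|_{n_*}^2\le C\big[|\zeta|_*^2\big]_{n_*}+C\big[|b|_*^2\big]_{n_*}.$$

Given the data, each sum defining $[|\zeta|_*^2]_{n_*}$ has terms that are independent over time. With overwhelming probability its conditional mean is at most $C\varepsilon\sum_j\rho^j=C/\Lambda$. By (20), its fluctuation is $O_\prec(\sqrt\varepsilon)$.

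For the second term, let $\Xi=(K\varepsilon)^{-1}\sum_k|b_k|_*^2$, so that $\mathbb E\,\Xi\le C$. The variables $|b_k|_*^2$ are independent and identically distributed. The rows of $A^j-\Pi$ have sum zero and $\ell_2$ norm at most $\tau_j$. By (20), $(A^j|b|_*^2)_k=\varepsilon\,\Xi+O_\prec(\varepsilon\tau_j)$. Together with (22), this yields

$$\|e\|_{n_*}^2\le C(1+\Xi)/\Lambda+O_\prec(\varepsilon^\nu).$$

By Markov's inequality, for every $\vartheta>0$ there is $\Lambda=\Lambda(\vartheta,\delta)$ such that, for small $\varepsilon$, both (27) and

$$\|e\|_{n_*}\le\vartheta\tag{28}$$

hold with probability at least $1-\delta$. The rest of the proof is deterministic.

### D. Error recursions

Let $y_{k,j}=\pi(w_{k,j})$ and $x_{k,j}=w_{k,j}-y_{k,j}$. Define

$$\Delta_{k,j}=y_{k,j}-\bar y_j,\qquad s_j=\mathrm{sd}(y_j)=\mathrm{sd}(\Delta_j),\qquad q_j=|x_j-\bar x_j|,\qquad r_j=e_j+q_j.$$

The vector $r_j$ dominates $|x_j|$, $|\bar x_j|$ and $|\eta_j|_*$. Let $\ell_j=\max_k(r_{k,j}+|\Delta_{k,j}|)$. We will control

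$$X_n=\max_{k,\,j\le n}|\tilde\Delta_{k,j}|+\|\tilde s\|_n+\|\tilde q\|_n,$$

starting from $X_0\le C\omega$. Fix $n<n_*$. Suppose that $LX_n+\omega$ is below a small constant, so that Lemma D.2 applies at all times $j\le n$. Suppose also that $\Theta:=\vartheta+LX_n\le1$.

For agent $k$, recursion (4) has the form treated in Lemma D.2, with weights $a_{ki}$ and

$$v_i=x_{i,j}-\mu\,\frac{a'_{ki}}{a_{ki}}\,g_{i,j}(w_{i,j})\qquad(a_{ki}>0).$$

Here we use $a'_{ki}\le a_{ki}/\alpha$. Taylor's formula gives

$$g_{i,j}(w_{i,j})=H(y_{i,j})x_{i,j}+\eta_{i,j}(y_{i,j})+O(r_{i,j}^2).$$

The two leading terms and $x_{i,j}$ are normal at $y_{i,j}$. Hence $|v_i|\le Cr_{i,j}$ and $|P(y_{i,j})v_i|\le Cr_{i,j}^2$.

*Normal component.* Apply (25), and replace $y_{i,j}$ by $\bar y_j$ in $P^\perp$, $H$ and $\eta_{i,j}$. Each replacement costs $O(|\Delta_{i,j}|\,r_{i,j})$. Subtracting (10) and using (9) gives

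$$q_{j+1}\le Sq_j+C\big(s_j^2+\ell_j\,Ar_j\big).\tag{29}$$

*Tangential component.* Apply (26) and (7), together with

$$|\Phi_{i,j}(y_{i,j},x_{i,j})-F_{i,j}|\le C\big(|\Delta_{i,j}|\,r_{i,j}^2+q_{i,j}r_{i,j}\big).$$

Subtracting (17) shows that $z_j=\Delta_j-U_j$ satisfies $z_{j+1}=Az_j+f_j$, where

$$|f_j|\le C\Big(s_j^2+s_j(Ar_j^2)^{1/2}+\ell_j\,Ar_j^2+A(q_jr_j)\Big)+|\bar y_{j+1}-\bar y_j-\bar h(\bar y_j)|\,\mathbf 1.\tag{30}$$

### E. Closing the induction

By (27), (28) and the definition of $X_n$,

$$\|r\|_n\le\Theta,\qquad\|s\|_n\le\Theta,\qquad\rho^j\ell_j\le\omega+X_n\quad(j\le n).$$

Multiply (29) by $\rho^{j+1}$ and apply Lemma D.1(a). Since $\tilde s_{k,j}\le X_n$, we get

$$\|\tilde q\|_{n+1}\le C\big(\omega+X_n\|s\|_n+(\omega+X_n)\|r\|_n\big)\le C(\omega+\Theta X_n).$$

From (30) and the product inequality for $[\,\cdot\,]_n$,

$$[\tilde f]_n\le C\Big(\|\tilde s\|_n\|s\|_n+\|\tilde s\|_n\|r\|_n+(\omega+X_n)\|r\|_n^2+\|\tilde q\|_n\|r\|_n\Big)+\omega\le C(\omega+\Theta X_n).$$

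Since $\tilde z_{j+1}=\rho A\tilde z_j+\rho\tilde f_j$, Lemma D.1(b) gives a bound of the same form for $\max_{k,\,j\le n+1}|\tilde z_{k,j}|$ and $\|\mathrm{sd}(\tilde z)\|_{n+1}$. Adding the bounds (27) on $U$, we arrive at

$$X_{n+1}\le C_0\big(\omega+(\vartheta+LX_n)X_n\big),\qquad X_0\le C_0\omega,$$

where $C_0\ge1$ does not depend on $\Lambda$ or $\vartheta$.

Choose $\vartheta=1/(4C_0)$, which fixes $\Lambda$ and $L$. Then choose $c$ so small that $8C_0^2Lc\le1$ and that the smallness conditions above hold whenever $\omega\le c$ and $X_n\le2C_0\omega$. By induction, $X_n\le2C_0\omega$ for all $n\le n_*$. Consequently,

$$|w_{k,n}-\bar y_n|\le|\Delta_{k,n}|+q_{k,n}+|\bar x_{k,n}|\le(2C_0L+1)\,\omega.$$

It remains to treat the excess risk. The function $J^o$ is locally constant on $\Gamma$, so

$$J^o(w_{k,j})-J^o(y_0)=\tfrac12\bar x_{k,j}^{\sf T}H(\bar y_j)\bar x_{k,j}+O\big(q_{k,j}r_{k,j}+\ell_jr_{k,j}^2\big).$$

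Because $A$ is doubly stochastic, $K^{-1}\sum_k\sum_{j\le n}v_{k,j}\le L[v]_n$ for nonnegative $v$. The error terms, averaged over $k$ and summed over $j$, are therefore $O(\omega)$. The second claim of Lemma III.7 completes the proof, after running the argument with $\delta/2$ in place of $\delta$. ∎

## Appendix E. Proofs for Corollaries IV.1–IV.3

### A. Proof for Corollary IV.1

The term $i=1$ of $\varphi'$ equals $1/(2K(2-u))$, and it is the only nonzero term in the centralized case. For $i\ge2$, the diffusion term is at most the consensus term if and only if

$$\lambda_i^2\big[1+(1-\lambda_i)(1+\lambda_i-2u)\big]\le1.$$

The left side is at most $\lambda_i^2(2-\lambda_i^2)\le1$. Furthermore, $\varphi'_{\rm dif}(u)\ge u\,\mathrm{Tr}(A^2)/(2K)\ge u/8$. This proves (a).

Each term of $\psi$ with $\beta_i>0$ is strictly increasing and strictly concave, and the other terms vanish. For diffusion such a term exists because $\mathrm{Tr}A>1$. This proves (b).

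The derivative of $u/(1-(\lambda-\beta u)^2)$ has numerator $1-\lambda^2+\beta^2u^2$, so $\varphi$ is strictly convex. Hence $G$ is strictly convex. Finally, $G'(0)=\frac1{4KB}-\frac\kappa{2KN}$, which proves (c). ∎

### B. Proof for Corollary IV.3

(a) For $i\ge2$ and $u\le1/2$, we have $\lambda_i-\beta_iu\in[-1/2,\,1-c_0]$. Taylor expansion of each term gives (19). The upper bounds on $c_1$ and $c_2$ follow from the gap. The lower bounds follow from $\sum_{i\ge2}\beta_i\ge\sum_{i\ge2}\beta_i^2\ge K/4-1\ge K/8$.

(b) The numbers $1-\lambda_i$ are the values of $l(t)=2a(1-\cos t)$ at equally spaced points. The sums defining $\varphi'$ and $\psi'$ are therefore Riemann sums. Define

$$\mathcal G(u)=\frac1{2\pi}\int_0^{2\pi}\frac{dt}{l(t)+u}=\frac1{\sqrt{u(u+4a)}}.$$

We use $\frac2{1-x^2}=\frac1{1-x}+\frac1{1+x}$. For consensus, the limits are

$$\psi(u)=\tfrac u2\,\mathcal G(u),\qquad\varphi'(u)=\tfrac u4\,\mathcal G(u)+O(u).$$

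For diffusion, set $u'=u/(1-u)$. Then $1-\lambda+\lambda u=(1-u)(l+u')$ and $\lambda^2=1+O(l)$. The limits are

$$\psi(u)=\tfrac{u'}2\big[(1+u')\mathcal G(u')-1\big],\qquad\varphi'(u)=\tfrac{u'}4\,\mathcal G(u')+O(u).$$

The stated asymptotics follow from these formulas, after differentiating the exact expressions for $\psi$. ∎

### C. Proof for Corollary IV.2

Let $\mathcal K$ be a compact neighborhood of $Y([0,s_0])$ in $\Gamma$, and take $\mu$ so small that $\mu|H|\le1/2$ on $\mathcal K$. Use the time variable $s=\mu^2\sigma^2c_1t/N$. By (19) and $N/B\le1/b_0$, the flow of $\bar R$ satisfies

$$dy/ds=\nabla_\Gamma\mathrm{Tr}\,H(y)+O(\mu+1/K),$$

with a constant that does not depend on $\mu$. By Gronwall's inequality, for small $\mu$ and large $K$ this flow stays in $\mathcal K$ and within $\delta/2$ of $Y$ on $[0,s_0]$.

Fix such a $\mu$. Since $\varepsilon\le(1+1/b_0)/N$ and $c_1\ge1/16$, the iterations in question satisfy $n\le T/\varepsilon$ with $T=16s_0(1+1/b_0)/(\mu^2\sigma^2)$. For large $K_0$, Assumption III.4(i) holds with $p_0=2$ and $\nu=1/2$. Theorem III.9(b) bounds the distance between the agents and the flow by $C(\varepsilon^{1/6}+K^{-1/2})$, which is below $\delta/2$ for large $K_0$.

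For the centralized strategy, $\psi=0$ and $\varphi'=O(1/K)$. Its flow therefore moves by $O(T/K)$ over the same horizon, and a second application of Theorem III.9(b) completes the proof. ∎
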